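# Variance and Equilibrium Selection in Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) is often run on sampled values, and any bounded, unbiased estimator of these values drives the exploitability of the average strategy to zero. This guarantee does not say which equilibrium is found when the game has several. In this paper, we show that the answer can be all of them. If the estimator has non-degenerate variance, however small, then in every two-player zero-sum game with perfect recall, a single run almost surely has every Nash equilibrium as a limit point of its average strategy. We prove counterparts for Monte Carlo CFR and for the probing algorithm of Gibson et al. (2012). In Kuhn poker, both sweep through the whole family of equilibria forever. To cover these algorithms as implemented, we also prove that sampled CFR approaches the set of equilibria under alternating updates. Finally, we determine how much bias is needed to select an equilibrium. Bias $o(\sqrt{\log\log t/t})$ on iteration $t$ leaves every equilibrium a limit point, while a simple modification converges with bias exceeding $\sqrt{\log\log t/t}$ by an arbitrarily slowly growing factor.

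## Introduction

Extensive form games model sequential decisions made under hidden information. A standard method for solving them is Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008), whose average strategy approaches the set of Nash equilibria in two-player zero-sum games.

In large games, CFR is run on estimated values. Monte Carlo CFR (MCCFR) (Lanctot et al. 2009) obtains these by sampling part of the tree. Gibson et al. (2012) showed that any bounded, unbiased estimator will do, bounded the regret in terms of its variance, and introduced probing to lower that variance. Later work reduced the variance further (Schmid et al. 2019) and sharpened the probability bounds (Farina, Kroer, and Sandholm 2020).

These results concern how variance affects the speed of CFR. We ask how it affects the limit. Even the smallest poker games have a continuum of equilibria, which earn different amounts against imperfect opponents. Experiments suggest that solvers using exact values select among equilibria systematically (Leal 2026), and CFR has also been described as finding one equilibrium at random (Goykhman 2018). One might therefore expect each sampled run to settle on its own equilibrium.

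Some non-convergence results are known in other settings. Moon (2026) shows that fictitious play cannot converge in matrix games where a player's equilibrium set is fully mixed and has positive measure. Muthukumar, Phade, and Sahai (2020) show that random actions keep the current strategies of a class of optimal no-regret learners from converging in $2\times2$ games. In bandit problems, minimax regret forces the allocation of pulls to vary between runs (Chen and Lu 2026), and regularization can stabilize it (Halder et al. 2026). We share with the last three papers the idea that a learner with $O(\sqrt T)$ regret must react to noise of size $\sqrt T$. We use it to identify the entire limit set of a single run, with no assumption on the shape of the equilibrium set.

Our main contribution is that, under non-degenerate variance, the limit set of CFR's average strategy is exactly the set of equilibria. We then treat MCCFR and probing, whose variance can vanish in some directions. The published probing algorithm updates the players alternately, so we also prove a convergence theorem for alternating updates with sampled values, to our knowledge the first. Lastly, we locate the threshold on the estimator's bias at which selecting an equilibrium becomes possible.

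## Background

We consider a finite two-player zero-sum extensive game with perfect recall, in the notation of Gibson et al. (2012). It has **terminal histories** $Z$, **utilities** $u=u_1=-u_2$, and **information sets** $I\in\mathcal I_i$ with actions $A(I)$. Every chance action has positive probability. A **strategy profile** $\sigma$ reaches history $h$ with probability $\pi^\sigma(h)=\pi_c(h)\pi_1^\sigma(h)\pi_2^\sigma(h)$, and $\pi^\sigma_{-i}$ omits player $i$'s factor. The **outcome** of $\sigma$ is the distribution $\pi^\sigma$ on $Z$. The **exploitability**

$$e(\sigma)=\tfrac12\max_{\sigma'}\,[u(\sigma_1',\sigma_2)-u(\sigma_1,\sigma_2')]$$

is zero exactly at the **Nash equilibria**.

Let $n$ be the number of pairs $(I,a)$ over both players. The **realization plan** of $\sigma$ is the vector $x\in[0,1]^n$ with $x(I,a)=x(I)\sigma(I,a)$, where $x(I)=\pi_i^\sigma(h)$ for any $h\in I\in\mathcal I_i$. Each player's plans form a polytope, and $u$ is affine in each player's plan (Koller, Megiddo, and von Stengel 1994). The plans of the Nash equilibria form a compact convex set $\mathcal N$. We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle_i$ for the inner product over player $i$'s pairs.

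Given $\sigma$ and $g\in\mathbb R^n$, define

$$v_g(I,a)=g(I,a)+\sum_{I'}v_g(I'),\qquad v_g(I)=\sum_a\sigma(I,a)v_g(I,a),$$

where $I'$ ranges over the information sets at which the same player can next act after $(I,a)$. Let $r_g(I,a)=v_g(I,a)-v_g(I)$. The **counterfactual values** and **counterfactual regrets** $r$ of $\sigma$ arise when $g(I,a)$ is the sum of $\pi^\sigma_{-i}(z)u_i(z)$ over all $z$ in which $(I,a)$ is player $i$'s last move. For any profile $\sigma'$ with plan $x'$, the standard regret decomposition is

$$\langle x',r_g\rangle_i=\langle x'-x,g\rangle_i,\quad\text{and so}\quad\langle x',r\rangle_i=u_i(\sigma_i',\sigma_{-i})-u_i(\sigma).\tag{1}$$

On iteration $t$, CFR holds a **current profile** $\sigma^t$ with plan $x^t$. It draws estimates $\hat v^t(I,a)$ of the counterfactual values, first for player 1 and then for player 2. Player $i$'s values are those of a profile $\tau^{t,i}$, where $\tau^{t,1}=\sigma^t$. With **simultaneous updates** $\tau^{t,2}=\sigma^t$, and with **alternating updates** $\tau^{t,2}=(\sigma_1^{t+1},\sigma_2^t)$. Our results hold for both schedules unless stated otherwise. We write $r^t$ for the true regrets at these profiles, and set

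$$\hat r^t(I,a)=\hat v^t(I,a)-\sum_b\sigma^t(I,b)\hat v^t(I,b),\qquad\hat R^T=\sum_{t\le T}\hat r^t.$$

**Regret matching** (Hart and Mas-Colell 2000) takes $\sigma^{T+1}(I,\cdot)$ proportional to the positive part $\hat R^{T,+}(I,\cdot)$, or uniform if that part is zero. The **average profile** $\bar\sigma^T$ has plan $\bar x^T=\frac1T\sum_{t\le T}x^t$.

Means and variances of a player's estimates are always conditional on everything drawn earlier. An estimator is **unbiased** if its means are the true values. It has **bias at most** $\beta_t$ if the mean of each $\hat r^t(I,a)$ is within $\beta_t$ of $r^t(I,a)$. It is **bounded** if $|\hat v^t(I,a)-\hat v^t(I,b)|\le\hat\Delta$ for a constant $\hat\Delta>0$. For a bounded estimator, regret matching ensures $\|\hat R^{T,+}(I,\cdot)\|\le\hat\Delta\sqrt{|A(I)|T}$ on every run. Hence, for every plan $x'$,

$$\langle x',\hat R^T\rangle\le K\sqrt T,\qquad K=\hat\Delta\sum_I\sqrt{|A(I)|}.\tag{2}$$

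Throughout, $\ell_t=\sqrt{\log\log t/t}$ for $t\ge3$. Constants hidden in almost sure bounds may depend on the run.

## Limit Points under Generalized Sampling

Our starting point is the known guarantee for general estimators. Here $R_i^T$ is player $i$'s true external regret, $|A_i|$ is the largest number of actions at one of that player's information sets, and $\mathbf{Var}$ is the largest variance of $r^t(I,a)-\hat r^t(I,a)$.

**Theorem 1 (Gibson et al. (2012), Theorem 2)** *For a bounded, unbiased estimator and $p\in(0,1]$, with probability at least $1-p$,*

$$\frac{R_i^T}{T}\le\left(\hat\Delta+\sqrt{\frac{\mathbf{Var}}{p}}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

With simultaneous updates, small regret implies small exploitability. With alternating updates, this implication can fail (Farina, Kroer, and Sandholm 2019), because of the additional term

$$\Gamma_T=\sum_{t\le T}\gamma^t,\qquad\gamma^t=u(\tau^{t,2})-u(\sigma^t).$$

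Burch, Moravčík, and Schmid (2019) showed that $\gamma^t\ge0$ for exact values, and Nguyen et al. (2026) analyze further alternating methods with exact values. A sampled update, however, can make a player worse off. The following lemma shows that the total loss is of lower order than $\sqrt T$. Let $\delta_t=\|x^{t+1}-x^t\|$.

**Lemma 1** *Suppose the estimator is bounded and has bias at most $\beta_t=O(\sqrt{\log t/t})$. Then almost surely,*

$$\sum_{t\le T}\delta_t^2=O(\log T)\qquad\text{and}\qquad\Gamma_T\ge-O(T^{1/3}\log T).$$

**Theorem 2** *Under the conditions of Lemma 1, almost surely $e(\bar\sigma^T)=O\big(\ell_T+\frac1T\sum_{t\le T}\beta_t\big)$. In particular, every limit point of $\bar x^T$ lies in $\mathcal N$.*

The proofs for this section are in Appendix A.

We now ask which points of $\mathcal N$ occur. Fix an equilibrium $\sigma^*$ with plan $x^*$. Player $i$'s **estimated gain** from switching to $\sigma_i^*$ is $G_i^t=\langle x^*,\hat r^t\rangle_i$. Let $W_i^t$ be its variance, and let

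$$V_T=\sum_{t\le T}(W_1^t+W_2^t).$$

Since $\sigma^*$ is an equilibrium, the means of the gains sum to at least $\Gamma_T$. By (2), the gains themselves never sum to more than $K\sqrt T$. A martingale whose variance grows linearly cannot stay below such a barrier, so the variance must sometimes be small.

**Lemma 2** *For a bounded, unbiased estimator and any equilibrium $\sigma^*$:*

*(i) almost surely, $\liminf_T V_T(\log\log T)/T\le K^2/2$;*

*(ii) for every $\epsilon>0$, $\liminf_T\mathbf P[V_T\le\epsilon T]\ge\rho-\rho^2$, where $\rho=\exp(-32K^2/\epsilon)$.*

If every comparison between actions is noisy, then $W_i^t$ is small only when player $i$ is playing close to $\sigma_i^*$. We call an estimator **non-degenerate** if there is a $\lambda>0$ such that

$$\mathbf{Var}\big[\langle w,\hat v^t\rangle_i\big]\ge\lambda\langle w,w\rangle_i$$

for all $t$, both players, and all $w$ with $\sum_aw(I,a)=0$ at every $I$. For example, adding independent fair $\pm\eta$ noise to each estimate makes any estimator non-degenerate, for any $\eta>0$. Define

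$$S_T(x^*)=\frac1T\sum_{t\le T}\|x^t-x^*\|^2,$$

which is at least $\|\bar x^T-x^*\|^2$. Our main result is the following.

**Theorem 3** *Suppose the estimator is bounded, unbiased, and non-degenerate. Then almost surely, the set of limit points of $\bar x^T$ is exactly $\mathcal N$. Moreover, for each $x^*\in\mathcal N$:*

*(i) almost surely, $\liminf_T S_T(x^*)\log\log T\le n^2K^2/(2\lambda)$;*

*(ii) for every $\epsilon>0$, $\liminf_T\mathbf P[S_T(x^*)\le\epsilon]>0$.*

Thus the average plan converges if and only if the equilibrium plan is unique. Part (i) says more: for each equilibrium, there are arbitrarily late times at which nearly all current profiles so far have been close to it. Part (ii) shows that the effect is also present at a fixed horizon. The chance of ending near a given equilibrium does not vanish as the run gets longer.

With simultaneous updates, the proof uses only the bound (2), so it applies to any update rule with such a guarantee. For regret matching, the rate in part (i) cannot be improved, and the variance is what brings the current profile near equilibrium.

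**Proposition 1** *Suppose updates are simultaneous, some information set has at least two actions, and the equilibrium $\sigma^*$ is completely mixed.*

*(i) With exact values, every completely mixed current profile is uniform. Hence $x^t$ stays a fixed distance from $x^*$ unless $\sigma^*$ is uniform.*

*(ii) Under the conditions of Theorem 3, almost surely $0<\liminf_T S_T(x^*)\log\log T<\infty$.*

## Probing and Monte Carlo CFR

Practical estimators need not be non-degenerate. For instance, they produce no noise at information sets that the opponent avoids. Lemma 2 still applies to them, and we now work out its consequences.

A **deal** $d$ assigns an action to every chance history, independently and according to the chance probabilities. Let $u(\sigma\mid d)$ be the expected utility when chance follows $d$. We say that a bounded estimator **samples chance** if each traversal can be generated by first drawing a fresh deal $d$, after which the estimates are unbiased for the game in which chance follows $d$.

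The **probing** algorithm (Gibson et al. 2012, Algorithm 1) draws one action on-policy at each chance and opponent history. It recurses on a random subset of the traversing player's actions and evaluates each other action by one on-policy roll-out. **Outcome sampling** (Lanctot et al. 2009) draws a single $z$ with probability $\pi_{-i}^\tau(z)q_i(z)$, where $q_i$ is the contribution of the traversing player's sampling policy. It returns $v_g$, where $g$ equals $u_i(z)/q_i(z)$ at player $i$'s last move in $z$ and is zero elsewhere. We assume that each action of the traversing player is sampled with probability bounded away from zero.

Both estimators sample chance, as do chance-sampling and external-sampling MCCFR. Indeed, none of them visits a history twice in a traversal or uses chance probabilities in its weights. Given $d$, each is therefore the same estimator applied to the game with chance fixed, where it is unbiased (Lanctot et al. 2009, Lemma 1; Gibson et al. 2012, Proposition 1).

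A game has **noisy payoffs** if every play ends with a chance move whose actions all lead to terminal histories, with utilities that are not all equal.

**Theorem 4** *Suppose that either (a) the estimator samples chance and the game has noisy payoffs, or (b) the estimator is outcome sampling and $u(z)>0$ for all $z\in Z$. Then almost surely, the limit points of the outcome of $\bar\sigma^T$ are exactly the equilibrium outcomes.*

The proofs for this section are in Appendix B. Any game can be given noisy payoffs by adding a fair coin flip, or positive utilities by adding a constant, without changing its equilibria.

Some condition on the game is needed for probing. Consider a single choice between two actions that both pay 1. Probing sees exact values and stays uniform, while by part (b), outcome sampling has every mixture as a limit point. The next theorem describes what remains true in all games.

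**Theorem 5** *Suppose the estimator samples chance. Then almost surely, for every equilibrium $\sigma^*$, there is an equilibrium $\sigma$ whose plan is a limit point of $\bar x^T$ and which satisfies*

$$u(\sigma_1^*,\sigma_2\mid d)=u(\sigma_1,\sigma_2^*\mid d)\qquad\text{for every deal }d.$$

We apply this to **Kuhn poker** (Kuhn 1950). Each player antes one chip and receives one card from a deck containing a jack, a queen, and a king. Player 1 may check or bet one chip, and after a check player 2 may do the same. A player facing a bet folds or calls.

Kuhn showed that player 2 has a unique equilibrium strategy, which always bets and calls with the king. Player 1's equilibrium plans form a segment indexed by $\alpha\in[0,1/3]$. Player 1 bets the jack with probability $\alpha$, the king with probability $3\alpha$, and never the queen. Facing a bet, player 1 folds the jack, calls with the king, and calls with the queen with probability $\alpha+1/3$. Let $\alpha_T$ be the probability that $\bar\sigma_1^T$ bets the jack.

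**Corollary 1** *In Kuhn poker, for any estimator that samples chance, the set of limit points of $\alpha_T$ is almost surely $[0,1/3]$. Furthermore, $\liminf_T\mathbf P[\,|\alpha_T-\alpha|\le\epsilon\,]>0$ for all $\alpha\in[0,1/3]$ and $\epsilon>0$.*

Against an opponent who always checks or calls, equilibrium $\alpha$ wins $2\alpha/3$ chips per hand. The winnings of the computed strategy against this opponent therefore oscillate between $0$ and $2/9$ forever, even as its exploitability tends to zero.

The probing algorithm does not store $\bar\sigma^T$ exactly. Whenever its main recursion visits a history in an opponent information set $I$, it adds $\tau(I,a)/q$ to a counter $s_I[a]$, where $q$ is the probability of having sampled the traversing player's actions on the way there. It outputs the normalized counters. This **stochastic averaging** does not change the limit points.

**Proposition 2** *Almost surely, the plan output by the probing algorithm after $T$ iterations differs from $\bar x^T$ by $o(1)$.*

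## A Sampling Algorithm That Selects an Equilibrium

To select an equilibrium in the presence of non-degenerate noise, a bounded estimator must be biased. We introduce the bias through a vanishing quadratic penalty, following the familiar idea of Tikhonov regularization (see Koshal, Nedić, and Shanbhag 2013). The new point is the exact order of bias required.

Choose an **anchor** $y\in\mathbb R^n$, such as the plan of a preferred strategy profile. Algorithm 1 occasionally rewards movement toward $y$. This takes one pass over the player's information sets, and the expected extra cost per iteration tends to zero.

**Algorithm 1** CFR sampling with an anchor

```
1: Require: a bounded, unbiased estimator, anchor y, probabilities p_t
2: for t = 1, 2, ... and i = 1, 2 do
3:    v ← player i's estimated counterfactual values
4:    independently, with probability p_t do
5:       g ← y − x^t on player i's pairs
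6:       v ← v + v_g
7:    Update player i's regrets using v
8: end for
```

The resulting estimator is bounded and has bias $O(p_t)$. It is non-degenerate whenever the original estimator is.

**Theorem 6** *(i) For every bounded, non-degenerate estimator with bias $o(\ell_t)$, the set of limit points of $\bar x^T$ is almost surely $\mathcal N$.*

*(ii) Let $p_t\in(0,1]$ be non-increasing, with $\sqrt t\,p_t$ non-decreasing, $p_t=O(\sqrt{\log t/t})$, and $p_t/\ell_t\to\infty$. Under Algorithm 1, almost surely $\bar x^T$ converges to the point of $\mathcal N$ nearest to $y$, and $e(\bar\sigma^T)=O(p_T)$.*

The proof is in Appendix C. The ratio $p_t/\ell_t$ may grow arbitrarily slowly, so $\ell_t$ is the threshold for selection. The exploitability bound exceeds the unbiased bound of Theorem 2 by only this ratio.

## Conclusion

We have shown that variance affects the limit of CFR as well as its speed. Under any bounded, unbiased, non-degenerate estimator, the average strategy returns arbitrarily close to every equilibrium infinitely often. Probing and MCCFR do the same in Kuhn poker, and they approach every equilibrium outcome in games with noisy payoffs. A bias just above $\sqrt{\log\log t/t}$ restores convergence, and under non-degenerate noise no bias of smaller order can.

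Our results are asymptotic. The probability bound in Lemma 2 can be very small, and a run of practical length may appear to have settled. It remains open to find the limiting distribution of the average strategy, if one exists, and to describe the limit points of probing off the equilibrium path.

## Appendix A

In this appendix we prove the results on general estimators. The letters $c$ and $C$ denote positive constants that do not depend on time or on the run, and may change from line to line.

We use the martingale **law of the iterated logarithm (LIL)** (Stout 1970; Freedman 1975). Let $M_k$ be a martingale with $M_0=0$ and uniformly bounded increments, and let $U_k$ be the sum of the conditional variances of its first $k$ increments. Almost surely, either $U_k$ stays bounded and $M_k$ converges, or $U_k\to\infty$ and

$$\limsup_k\frac{M_k}{\sqrt{2U_k\log\log U_k}}=1.$$

Applied to $\pm M_k$, this gives $|M_k|=O(k\ell_k)$.

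For completeness, we first verify (1). Expanding $v_g(I,a)$ and cancelling terms gives $\langle x',r_g\rangle_i=\langle x',g\rangle_i-\sum_Iv_g(I)$, where the sum is over the information sets at which player $i$ first acts. The left side is zero for $x'=x$, so that sum equals $\langle x,g\rangle_i$.

**Proof of Lemma 1.** We begin with the bound on movement. It combines monotonicity of the regret norm with stability of normalization, ideas used by Zhang, Anagnostides, and Sandholm (2025) and Farina et al. (2023).

Fix $I$, and write $P_t=\hat R^{t,+}(I,\cdot)$ and $\Phi_t=\|P_t\|$. Regret matching gives $\langle P_{t-1},\hat r^t(I,\cdot)\rangle=0$, so

$$\langle P_{t-1},P_t\rangle\ge\langle P_{t-1},\hat R^t(I,\cdot)\rangle=\Phi_{t-1}^2.$$

Therefore

$$\|P_t-P_{t-1}\|^2\le\Phi_t^2-\Phi_{t-1}^2,\tag{3}$$

and $\Phi_t$ is non-decreasing. The strategy at $I$ is uniform until $\Phi_t$ first becomes positive. Once $\Phi_{t-1}>0$,

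$$\|\sigma^{t+1}(I,\cdot)-\sigma^t(I,\cdot)\|_1^2\le\frac{4\|P_t-P_{t-1}\|_1^2}{\|P_t\|_1^2}\le4|A(I)|\left(1-\frac{\Phi_{t-1}^2}{\Phi_t^2}\right)\le4|A(I)|\log\frac{\Phi_t^2}{\Phi_{t-1}^2}.$$

The right side telescopes to $O(\log T)$ because $\Phi_T=O(\sqrt T)$. Plans are Lipschitz functions of profiles, so $\sum_{t\le T}\delta_t^2=O(\log T)$.

With simultaneous updates $\Gamma_T=0$, so assume that updates alternate. We claim that for all $s\le t$,

$$\sum_{k=s}^t\langle x^{t+1},\hat r^k\rangle_1\ge0.\tag{4}$$

At an information set with $P_t\ne0$, the vector $x^{t+1}(I,\cdot)$ is a non-negative multiple of $P_t$, and

$$\langle P_t,\hat R^t(I,\cdot)-\hat R^{s-1}(I,\cdot)\rangle\ge\Phi_t^2-\Phi_t\Phi_{s-1}\ge0.$$

If $P_t=0$, then $\sigma^1,\dots,\sigma^{t+1}$ are all uniform at $I$, and $I$ contributes zero. This proves (4).

We apply (4) to windows that are long enough to average out the noise, but short enough that the opponent moves little. Let $m=\lceil T^{1/3}\rceil$ and $\zeta^k=\hat r^k-r^k$. Let $E_T$ be the largest value of $\|\sum_{k\in J}\zeta^k\|$ over intervals $J\subseteq[1,T]$ of at most $m$ iterations. The bias contributes $O(\sqrt{m\log T})$ to any such sum. For the martingale part, apply Azuma's inequality, a union bound over at most $nT^2$ pairs of a coordinate and an interval, and the Borel–Cantelli lemma. This gives $E_T=O(\sqrt{m\log T})$ almost surely.

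Take such an interval $J=[s,t]$ and put $L_J=\sum_{j\in J}\delta_j$. By (1), for $k\in J$,

$$\langle x^{t+1},r^k\rangle_1=\sum_{j=k}^t\big[u(\sigma_1^{j+1},\sigma_2^k)-u(\sigma_1^j,\sigma_2^k)\big]\le\sum_{j=k}^t\gamma^j+CL_J^2.$$

The inequality holds because $u$ is affine in each plan, so replacing $\sigma_2^k$ by $\sigma_2^j$ changes the $j$th bracket by at most $C\delta_jL_J$. Also, $\langle x^k,\zeta^k\rangle_1=0$, and hence

$$\sum_{k\in J}\langle x^{t+1},\zeta^k\rangle_1=\sum_{j\in J}\Big\langle x^{j+1}-x^j,\sum_{k=s}^j\zeta^k\Big\rangle_1\le E_TL_J.$$

Substituting both bounds into (4) and using $L_J^2\le m\sum_{j\in J}\delta_j^2$ yields

$$\sum_{j\in J}(j-s+1)\gamma^j\ge-Cm^2\sum_{j\in J}\delta_j^2-E_T\sum_{j\in J}\delta_j.$$

Now sum over $s=1,\dots,T$, with $t=\min\{s+m-1,T\}$. Each $j$ lies in at most $m$ windows. Each $\gamma^j$ with $j\ge m$ receives total weight $m(m+1)/2$, and giving this weight to the remaining terms changes the sum by at most $Cm^3$. Thus

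$$\frac{m(m+1)}2\,\Gamma_T\ge-Cm^3\Big(1+\sum_{j\le T}\delta_j^2\Big)-mE_T\sum_{j\le T}\delta_j.$$

By Cauchy–Schwarz, $\sum_{j\le T}\delta_j=O(\sqrt{T\log T})$. We conclude that

$$\Gamma_T\ge-O\big(m\log T+\sqrt{T/m}\,\log T\big)=-O(T^{1/3}\log T).\qquad\blacksquare$$

**Proof of Theorem 2.** For any profile $\sigma'$ with plan $x'$, adding (1) over both players and all iterations gives

$$\sum_{t\le T}\langle x',r^t\rangle=\sum_{t\le T}\big[u(\sigma_1',\sigma_2^t)-u(\tau_1^{t,2},\sigma_2')\big]+\Gamma_T.\tag{5}$$

The sum of brackets equals $T[u(\sigma_1',\bar\sigma_2^T)-u(\bar\sigma_1^T,\sigma_2')]+O(1)$. By (2) and the LIL, the left side is at most

$$K\sqrt T+\Big\|\sum_{t\le T}\zeta^t\Big\|_1=O\Big(T\ell_T+\sum_{t\le T}\beta_t\Big),$$

uniformly in $\sigma'$. Maximizing over $\sigma'$ and applying Lemma 1 gives the bound. Exploitability is a continuous function of the plan, so all limit points lie in $\mathcal N$. $\blacksquare$

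**Proof of Lemma 2.** Subtract from each of $G_1^1,G_2^1,G_1^2,\dots$ its conditional mean. This gives martingale differences $\xi_1,\xi_2,\dots$ with $|\xi_k|\le2K$. Let $M_T=\sum_{k\le2T}\xi_k$, whose conditional variances sum to $V_T$.

For $\sigma'=\sigma^*$, every bracket in (5) is non-negative. By (2) and Lemma 1, almost surely

$$M_T=\langle x^*,\hat R^T\rangle-\sum_{t\le T}\langle x^*,r^t\rangle\le K\sqrt T-\Gamma_T\le(K+o(1))\sqrt T.\tag{6}$$

(i) The claim is immediate if $V_T\le\sqrt T$ infinitely often. Otherwise $V_T\to\infty$ and $\log\log V_T\sim\log\log T$. Since the increments are bounded, the LIL also holds along even $k$. Hence $M_T\ge(1-o(1))\sqrt{2V_T\log\log T}$ along a subsequence, and comparison with (6) proves the claim.

(ii) Let $s=16K/\epsilon$ and $\theta=s/\sqrt T$, with $T$ large enough that $2K\theta\le1$. Let $\psi_k$ be the logarithm of the conditional mean of $\exp(\theta\xi_k)$. We have $\exp(b)\ge1+b+b^2/3$ for $|b|\le1$, and $\log(1+b)\ge3b/4$ for $0\le b\le1/3$. It follows that $\sum_{k\le2T}\psi_k\ge\theta^2V_T/4$.

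The variable $\Lambda=\exp(\theta M_T-\sum_{k\le2T}\psi_k)$ has expectation 1. By Hoeffding's lemma,

$$\mathbf E[\Lambda^2]\le\mathbf E[\exp(2\theta M_T)]\le\exp(16K^2s^2).$$

By (6), the event $M_T>2K\sqrt T$ has probability $o(1)$. By Cauchy–Schwarz, it contributes $o(1)$ to $\mathbf E[\Lambda]$. Therefore

$$1-o(1)\le\exp(2Ks)\,\mathbf E\Big[\exp\Big(-\frac{s^2V_T}{4T}\Big)\Big]\le\exp(2Ks)\Big(\mathbf P[V_T\le\epsilon T]+\exp(-s^2\epsilon/4)\Big).$$

Our choice of $s$ gives $\exp(-2Ks)=\rho$ and $\exp(-s^2\epsilon/4)=\rho^2$. $\blacksquare$

**Proof of Theorem 3.** Let $w^t(I,a)=x^*(I)(\sigma^*(I,a)-\sigma^t(I,a))$. This vector sums to zero at each $I$, and $G_i^t=\langle w^t,\hat v^t\rangle_i$. Non-degeneracy gives $W_1^t+W_2^t\ge\lambda\|w^t\|^2$. Next,

$$x^*(I,a)-x^t(I,a)=w^t(I,a)+\sigma^t(I,a)\big(x^*(I)-x^t(I)\big).\tag{7}$$

Iterating (7) along the player's earlier moves bounds each coordinate of $x^*-x^t$ in absolute value by $\|w^t\|_1\le\sqrt n\,\|w^t\|$. Hence

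$$S_T(x^*)\le\frac{n^2V_T}{\lambda T},\tag{8}$$

and parts (i) and (ii) follow from Lemma 2.

By part (i), almost surely every point of a fixed countable dense subset of $\mathcal N$ is a limit point of $\bar x^T$. The set of limit points is closed, so it contains $\mathcal N$. Theorem 2 gives the reverse inclusion. $\blacksquare$

**Proof of Proposition 1.** Let $\mu=\min_{I,a}x^*(I,a)>0$. Each player's equilibrium plan maximizes an affine function at a relative interior point of that player's polytope. Thus every strategy is a best response to $\sigma^*$, and every bracket in (5) is zero for $\sigma'=\sigma^*$. It follows that $M_t=\langle x^*,\hat R^t\rangle$.

Suppose $\sigma^{t+1}$ is completely mixed. At each $I$, either all entries of $\hat R^t(I,\cdot)$ are positive, or $\Phi_t=0$. In the second case, play at $I$ has always been uniform, so the entries sum to zero and must all vanish. Hence $\hat R^t\ge0$ and

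$$M_t\ge\mu\|\hat R^t\|_1.\tag{9}$$

With exact values $M_t=0$, which forces $\hat R^t=0$ and proves (i).

For (ii), Theorem 3 gives finiteness. To prove positivity, fix $I$ with distinct actions $a$ and $b$. Call $t$ *good* if $\|x^t-x^*\|\le\mu/2$. At a good $t$, every action has probability at least $\mu/2$, and so $\hat R^{t-1}\ge0$. By (3), and because $\hat r^t(I,\cdot)$ averages to zero under $\sigma^t(I,\cdot)$,

$$\Phi_t^2-\Phi_{t-1}^2\ge\|\hat r^{t,+}(I,\cdot)\|^2\ge\frac{\mu^2}{4}\|\hat r^t(I,\cdot)\|_\infty^2\ge\frac{\mu^2}{16}\big(\hat v^t(I,a)-\hat v^t(I,b)\big)^2.$$

The last expression is bounded and has conditional mean at least $\mu^2\lambda/8$. By the LIL, almost surely $\Phi_t^2\ge(\mu^2\lambda/8)N_t-o(t)$, where $N_t$ counts the good iterations up to $t$.

Suppose that $S_T(x^*)\log\log T\to0$ along some sequence of times $T$. Then all but $o(T)$ iterations up to $T$ are good. Choose a good $t+1\in(T/2,T]$. By (9), $M_t\ge\mu\Phi_t\ge c\sqrt T$.

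On the other hand, (7) gives $|G_i^k|\le\hat\Delta\|w^k\|_1\le C\|x^k-x^*\|$ for all $k$. So $V_t\le CTS_T(x^*)=o(T/\log\log T)$, and the LIL gives $M_t=o(\sqrt T)$. This is a contradiction. $\blacksquare$

## Appendix B

Here we prove the results on probing and MCCFR. Fix an equilibrium $\sigma^*$ and abbreviate $\tau=\tau^{t,i}$. If the estimator samples chance, then (1), applied to the game with chance fixed, gives

$$\mathbf E[G_i^t\mid d]=u_i(\sigma_i^*,\tau_{-i}\mid d)-u_i(\tau\mid d).\tag{10}$$

By the law of total variance, $W_i^t$ is at least the variance of (10) over $d$. By Lemmas 1 and 2, there is almost surely a sequence of times $T$ along which

$$\frac1T\sum_{t\le T}\big(W_1^t+W_2^t+\delta_t^2\big)\to0.\tag{11}$$

**Proof of Theorem 4.** Let $Y$ be the set of final chance histories in case (a), and let $Y=Z$ in case (b). Every play passes through exactly one member of $Y$. Write $D_i(h)=\pi_i^{\sigma^*}(h)-\pi_i^{\sigma^t}(h)$, and let $j$ be the opponent of $i$. We first show that

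$$W_i^t\ge c\sum_{h\in Y}\big(\pi_j^\tau(h)D_i(h)\big)^2.\tag{12}$$

In case (a), expression (10) is the sum of $\pi_j^\tau(h)D_i(h)u_i(h\,d(h))$ over the histories $h\in Y$ that agree with $d$. Given the deal outside $Y$, these terms are independent. The variance of (10) is therefore at least

$$\sum_{h\in Y}\pi_c(h)\big(\pi_j^\tau(h)D_i(h)\big)^2\,\mathbf{Var}[u(h\,d(h))],$$

which gives (12).

In case (b), let $z$ be the sampled history and $F=D_i(z)/q_i(z)$. By (1), $G_i^t=Fu_i(z)$. Also, $\mathbf E[F]=\sum_z\pi_{-i}^\tau(z)D_i(z)=1-1=0$. Since $u_i$ has constant sign,

$$\Big(\min_zu(z)\Big)\mathbf E[F^2]\le|\mathbf E[FG_i^t]|=|\mathbf{Cov}[F,G_i^t]|\le\sqrt{\mathbf E[F^2]\,W_i^t}.$$

Thus $W_i^t\ge c\,\mathbf E[F^2]\ge c\sum_z\pi_{-i}^\tau(z)D_i(z)^2$, which again gives (12).

For non-negative numbers, $(ab-a^*b^*)^+\le b|a-a^*|+a|b-b^*|$, as one checks separately for $a\le a^*$ and $a>a^*$. Both $\pi^{\sigma^t}$ and $\pi^{\sigma^*}$ sum to one on $Y$, so

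$$\|\pi^{\sigma^t}-\pi^{\sigma^*}\|_1=2\sum_{h\in Y}\big(\pi^{\sigma^t}(h)-\pi^{\sigma^*}(h)\big)^+\le2\sum_{h\in Y}\Big(\pi_2^{\sigma^t}(h)|D_1(h)|+\pi_1^{\sigma^t}(h)|D_2(h)|\Big).$$

Since $|\pi_j^\tau(h)-\pi_j^{\sigma^t}(h)|\le\delta_t$, inequality (12) yields

$$\|\pi^{\sigma^t}-\pi^{\sigma^*}\|_1^2\le C(W_1^t+W_2^t+\delta_t^2).$$

The average of the left side thus tends to zero along the sequence in (11). Along that sequence, Cauchy–Schwarz gives, for each $z$,

$$\pi^{\bar\sigma^T}(z)=\pi_c(z)\prod_{i=1,2}\Big(\frac1T\sum_{t\le T}\pi_i^{\sigma^t}(z)\Big)\ge\Big(\frac1T\sum_{t\le T}\sqrt{\pi^{\sigma^t}(z)}\Big)^2\to\pi^{\sigma^*}(z).$$

Both outcomes sum to one, so $\pi^{\bar\sigma^T}\to\pi^{\sigma^*}$ along the sequence.

Outcomes are continuous functions of plans. Applying the argument to a countable dense subset of $\mathcal N$ shows that every equilibrium outcome is a limit point. Theorem 2 shows that there are no others. $\blacksquare$

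**Proof of Theorem 5.** Let $f_t(d)=u(\sigma_1^*,\sigma_2^t\mid d)-u(\sigma_1^t,\sigma_2^*\mid d)$. This function is within $C\delta_t$ of the sum of (10) over both players, evaluated at the same $d$. Its variance over $d$ is therefore at most $C(W_1^t+W_2^t+\delta_t^2)$. The average of $f_1,\dots,f_T$ is

$$\bar f_T(d)=u(\sigma_1^*,\bar\sigma_2^T\mid d)-u(\bar\sigma_1^T,\sigma_2^*\mid d),$$

whose mean over $d$ lies between $0$ and $2e(\bar\sigma^T)$. There are finitely many deals, each with positive probability. By convexity of the variance, Lemma 1, and Theorem 2, almost surely

$$\max_d\bar f_T(d)^2\le C\,\frac{V_T}T+o(1).\tag{13}$$

Take a subsequence of the times in (11) along which $\bar x^T$ converges. Its limit is the plan of an equilibrium $\sigma$, and (13) gives the required equality.

This holds almost surely for all $x^*$ in a countable dense subset of $\mathcal N$. It extends to all of $\mathcal N$ by continuity, because the set of limit points is compact. $\blacksquare$

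**Proof of Corollary 1.** Let $\sigma^*$ have parameter $\alpha$, and let $d$ give the jack to player 1 and the king to player 2. On this deal, player 1 loses two chips by betting and one by checking and folding, so $u(\sigma^*\mid d)=-1-\alpha$.

By Theorem 2, $\bar\sigma_2^T\to\sigma_2^*$, and the probability that player 1 checks and then calls with the jack tends to zero. Hence $\bar f_T(d)=\alpha_T-\alpha+o(1)$. By (13), almost surely

$$(\alpha_T-\alpha)^2\le CV_T/T+o(1).$$

Lemma 2(ii) gives the probability statement. Lemma 2(i), applied to each rational $\alpha\in[0,1/3]$, shows that the limit points include $[0,1/3]$. Theorem 2 excludes any others. $\blacksquare$

**Proof of Proposition 2.** Let $I$ belong to the non-traversing player $j$. The main recursion reaches $h\in I$ with probability $\pi_c(h)\pi_j^\tau(h)q$, and then adds $\tau(I,a)/q$ to $s_I[a]$. The total increment in a traversal is bounded. Its mean is $\kappa_I$ times the $(I,a)$ coordinate of the plan of $\tau$, where $\kappa_I=\sum_{h\in I}\pi_c(h)>0$. That coordinate is $x^t(I,a)$ or $x^{t+1}(I,a)$, depending on the player. By the LIL, almost surely

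$$s_I[a]/T-\kappa_I\bar x^T(I,a)\to0.$$

Let $\tilde x^T$ be the output plan, and take any subsequence along which $\bar x^T\to x$. We show that $\tilde x^T\to x$ by induction on the number of the player's earlier moves. Suppose $\tilde x^T(I)\to x(I)$. If $x(I)=0$, then $\tilde x^T(I,a)\to0=x(I,a)$. Otherwise the normalized counters tend to $x(I,a)/x(I)$, and again $\tilde x^T(I,a)\to x(I,a)$. The result follows by compactness. $\blacksquare$

## Appendix C

Finally, we prove the threshold on the bias. In both parts, Lemma 1 and Theorem 2 apply. As before, $M_T$ is the sum of the estimated gains minus their conditional means.

**Proof of Theorem 6.** (i) Fix $x^*\in\mathcal N$. The bias adds at most $n\sum_{t\le T}\beta_t=o(T\ell_T)$ to the upper bound in (6). Thus $M_T\le o(\sqrt{T\log\log T})$ almost surely.

If $\liminf_TV_T/T$ were positive, the LIL would make $\limsup_TM_T/\sqrt{T\log\log T}$ positive. So $\liminf_TV_T/T=0$ almost surely. Inequality (8) does not use unbiasedness, and it shows that $x^*$ is a limit point. We finish as in Theorem 3.

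(ii) Let $B_T=\sum_{t\le T}p_t$. Since $\sqrt t\,p_t$ is non-decreasing, $B_T\le2Tp_T$. Theorem 2 then gives $e(\bar\sigma^T)=O(p_T)$, and the distance from $\bar x^T$ to $\mathcal N$ tends to zero.

Let $x^*$ be the point of $\mathcal N$ nearest to $y$. By (1), the conditional means of $G_1^t$ and $G_2^t$ sum to

$$\langle x^*,r^t\rangle+p_t\langle x^*-x^t,y-x^t\rangle.$$

Put $b_t=\langle x^*-x^t,y-x^*\rangle$, so that $\langle x^*-x^t,y-x^t\rangle=\|x^t-x^*\|^2+b_t$. By (2), (5), Lemma 1, and the LIL,

$$\sum_{t\le T}p_t\big(\|x^t-x^*\|^2+b_t\big)\le K\sqrt T-\Gamma_T-M_T\le O(T\ell_T).\tag{14}$$

Since $\mathcal N$ is convex, $\langle x^*-x,y-x^*\rangle\ge0$ for all $x\in\mathcal N$. Hence

$$\sum_{t\le k}b_t=k\langle x^*-\bar x^k,y-x^*\rangle\ge-o(k).$$

So for each $\epsilon>0$ there is a finite $H\ge0$, depending on the run, such that $\sum_{t\le k}(b_t+\epsilon)\ge-H$ for all $k$. As $p_t$ is non-increasing, summation by parts gives $\sum_{t\le T}p_tb_t\ge-\epsilon B_T-p_1H$. Substituting this into (14) and using $p_t\ge p_T$, we obtain

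$$S_T(x^*)\le O(\ell_T/p_T)+2\epsilon+\frac{p_1H}{Tp_T}.$$

The right side tends to $2\epsilon$, and $\epsilon$ is arbitrary. Therefore $S_T(x^*)\to0$, and so $\bar x^T\to x^*$. $\blacksquare$
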